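\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}

\title{Optimal Per-Round Regret for Multiarmed Bandits\\by PAC-Bayesian Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a universal constant, how small the per-round regret in a stochastic $K$-armed bandit can be when the bound must hold in all rounds $t$ simultaneously with probability $1-\delta$. Seldin et al.\ (2011) proved a bound of $\tilde O(K^{3/4}t^{-1/4})$, and the best later bound known to us is $O(\sqrt{K\ln(K\ln(t)/\delta)/t})$. We give a strategy with per-round regret $O(\sqrt{K\ln(1/\delta)/t})$, which contains neither $\ln K$ nor an iterated logarithm and cannot be improved even at a single round. More generally, for every non-increasing target $\varepsilon_t$ that decays no faster than $t^{-1/2}$, the strategy achieves $O(\varepsilon_t + K\ln(1/\delta)/(t\varepsilon_t))$ without knowing $\delta$. A matching lower bound shows that this entire trade-off is optimal. The analysis rests on a comparison of the deviations of different arms with independent exponential variables. This comparison yields a PAC-Bayesian inequality in which a spread-out prior reduces the confidence term.
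\end{abstract}

\section{Introduction}

PAC-Bayesian analysis originated in supervised learning \citep{STW97,McA98}. \citet{SLS+11} carried it over to martingales and to limited feedback, and their work culminated in a regret theorem for stochastic bandits. That theorem concerns the \emph{per-round regret} $r_t$, the difference between the expected reward of the best arm and that of the distribution played in round $t$. It states that a smoothed Gibbs strategy has $r_t=\tilde O(K^{3/4}t^{-1/4})$ in all rounds simultaneously, with high probability. Such a guarantee is more demanding than a bound on the total regret, because it does not allow a single bad round. It is also more demanding than a bound on a recommended arm, because the player must explore with the very distributions that are being judged.

The concentration inequalities of \citet{SLS+11} have since been sharpened and generalized, among others by \citet{SLC+12}, \citet{Bal15}, and \citet{CWR23}. The regret bound was improved to $\tilde O(K^{1/3}t^{-1/3})$ by \citet{SCA+12}, who used a PAC-Bayes-Bernstein inequality. \citet{FF26} reached a square-root dependence on the horizon by a related information-theoretic analysis, but for expected total regret and with tuning that depends on the gap between the two best arms.

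The strongest per-round bounds have come from other techniques. \citet{HLLZ26} proved $r_t=O(K\sqrt{\ln(K\ln(t)/\delta)/t})$ for the FALCON strategy. \citet{LLWY24} showed that phased elimination achieves
\begin{equation}
r_t=O\left(\sqrt{\frac{K\ln\left(K\ln(t+1)/\delta\right)}{t}}\right)
\label{eq:previous}
\end{equation}
for all $t$ with probability $1-\delta$. This is the best bound known to us. Their strategy is deterministic, so \eqref{eq:previous} also bounds the gap of each arm that is pulled. Here we follow \citet{SLS+11} and evaluate the distribution from which the arm is drawn. For the easier task of recommending one arm after unrestricted exploration, the optimal accuracy is of order $\sqrt{K\ln(1/\delta)/t}$ \citep{EMM06,MT04}. We show that the same accuracy can be maintained by the played distributions, in all rounds at once.

Two terms have to be removed from \eqref{eq:previous}. The first is $\ln K$, which comes from a union bound over the arms. We avoid it by playing a Gibbs-type distribution that is tilted away from the average of the distributions played so far, with an inverse temperature for each arm proportional to the sampling mass that the arm has received. The harm done by all overestimated arms together is then bounded by an exponential moment under the uniform prior, which is exactly the quantity that PAC-Bayesian analysis controls. Temperatures that depend on sample counts appear in \citet{HT11} and \citet{CGLN17}, and we borrow implicit normalization from \citet{AB09}. Aggregating the deviations of the arms, instead of taking their maximum, is also how \citet{JMNB14} avoid $\ln K$ in best arm identification.

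The second term is $\ln\ln t$. The law of the iterated logarithm forces it on the reward estimates, so it cannot be removed by better confidence intervals. However, an estimation error of a given size matters only if some arm has a gap of comparable size, and there are fewer than $K$ such sizes. A related observation is used by \citet{CL15}. A union bound over these sizes would bring $\ln K$ back, and we need two further facts to avoid it. One is that our PAC-Bayesian inequality gains a factor of $K$ in its failure probability. The other is that, when $m$ arms are nearly optimal, underestimation is harmful only if it affects all $m$ of them, which is exponentially unlikely in $m$. The benefit of many good arms was quantified for Sequential Halving by \citet{ZSSJ23}.

Section \ref{sec:main} states the results. Section \ref{sec:lemma} proves the comparison lemma and applies it to the reward estimates. Section \ref{sec:PAC-B} proves the PAC-Bayesian inequality, Section \ref{sec:regret} the regret bound, and Section \ref{sec:lower} the lower bound. Section \ref{sec:disc} discusses the scope of the results.

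\section{Main Results}
\label{sec:main}

Let ${\cal A}$ be a set of $K\geq2$ arms. In round $t$ the player chooses a distribution $\pi_t$ over ${\cal A}$ as a function of the history ${\cal T}_{t-1}$ of earlier actions and rewards, draws $A_t$ from $\pi_t$, and receives a reward $R_t\in[0,1]$. We assume only that
\[
\E[R_t\mid{\cal T}_{t-1},A_t]=R(A_t)
\]
for fixed unknown numbers $R(a)$. If, given ${\cal T}_{t-1}$ and $A_t$, the reward is a Bernoulli variable, we speak of a Bernoulli bandit. Let $a^*$ be a best arm and $\Delta(a)=R(a^*)-R(a)$ the gap of $a$. For a distribution $\rho$ over ${\cal A}$ let $R(\rho)=\E_{\rho(a)}R(a)$. The per-round regret is
\[
r_t=R(a^*)-R(\pi_t).
\]
We write $(v)_+=\max\{v,0\}$, $KL$ for the KL-divergence, and $kl$ for the KL-divergence between Bernoulli distributions.

Let $I_t^a$ be the indicator of $A_t=a$, and define
\[
N_t(a)=\sum_{s=1}^t\pi_s(a),\qquad G_t(a)=\sum_{s=1}^tI_s^aR_s,\qquad M_t(a)=G_t(a)-R(a)N_t(a).
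\]
Our estimate of $R(a)$ is
\[
\hat R_t(a)=\min\left\{1,\frac{G_t(a)}{N_t(a)}\right\},
\]
with $\hat R_t(a)=0$ if $N_t(a)=0$. The ratio $G_t(a)/N_t(a)$ is an average of the importance-weighted samples $I_s^aR_s/\pi_s(a)$ of \citet{SLS+11}, taken with the data-dependent weights $\pi_s(a)$.

The martingales $M_t(a)$ depend on each other through the strategy. Our starting point is that, nevertheless, the usual bounds on their line-crossing probabilities can be multiplied. The reason is that only one arm is played at a time. The lemma is a discrete-time relative of the theorem of \citet{Mey71} on point processes without common jumps.

\begin{lemma}
\label{lem:joint}
Let $\psi(\lambda)=e^\lambda-1-\lambda$. For any strategy, any set $B\subseteq{\cal A}$, and any numbers $\lambda_a\in\mathbb R$ and $x_a\geq0$,
\[
\Pr\Big(\forall a\in B\ \ \exists t:\ \lambda_aM_t(a)-\psi(\lambda_a)N_t(a)>x_a\Big)\leq\prod_{a\in B}e^{-x_a}.
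\]
\end{lemma}

\subsection{A PAC-Bayesian Inequality Based on Lemma \ref{lem:joint}}

For $\theta>0$ and a prior distribution $\mu$ over ${\cal A}$, both independent of the data, define
\begin{equation}
X_\theta(a)=\sup_{t\geq1}\ \theta N_t(a)\left(|\hat R_t(a)-R(a)|-\theta\right)_+,
\qquad
V_\theta=\E_{\mu(a)}\left[e^{X_\theta(a)/3}\right].
\label{eq:XV}
\end{equation}
Let $\|\mu\|_2^2=\sum_a\mu(a)^2$.

\begin{theorem}
\label{thm:PAC-Bayes}
For any strategy,
\begin{equation}
\E\,(V_\theta-7)_+\leq2\|\mu\|_2^2.
\label{eq:moment}
\end{equation}
Consequently, for any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\geq1$ and all distributions $\rho$ over ${\cal A}$ simultaneously,
\begin{equation}
\E_{\rho(a)}\left[N_t(a)\left(|\hat R_t(a)-R(a)|-\theta\right)_+\right]\leq\frac3\theta\left(KL(\rho\|\mu)+\ln\left(7+\frac{2\|\mu\|_2^2}{\delta}\right)\right).
\label{eq:PAC-Bayes}
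\end{equation}
\end{theorem}

The theorem requires no lower bound on the sampling probabilities. Uniformity in $t$ at a fixed $\theta$ is standard \citep{CWR23}. The feature that we need is the factor $\|\mu\|_2^2$. For the uniform prior it equals $1/K$, so the confidence term remains bounded by a constant for all $\delta\geq1/K$.

\subsection{Regret Bound for Multiarmed Bandits}

Call a positive sequence $\{\varepsilon_1,\varepsilon_2,\dots\}$ \emph{regular} if $\varepsilon_t$ is non-increasing and $\sqrt t\,\varepsilon_t$ is non-decreasing. The following theorem is our main result.

\begin{theorem}
\label{thm:regret}
Let $\{\varepsilon_t\}$ be regular and let $\eta_t=K/(t\varepsilon_t)$. For $t\leq K$ let $\pi_t$ be uniform, and for $t\geq K$ let
\begin{equation}
\pi_{t+1}(a)=6e\,\frac{N_t(a)}{t}\exp\left(\eta_tN_t(a)\big(\hat R_t(a)-\nu_t\big)\right),
\label{eq:strategy}
\end{equation}
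where $\nu_t$ is the real number for which $\sum_a\pi_{t+1}(a)=1$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\geq1$ simultaneously,
\begin{equation}
r_t\leq500\left(\varepsilon_t+\frac{K\left(5+\ln\frac1\delta\right)}{t\,\varepsilon_t}\right).
\label{eq:regret}
\end{equation}
\end{theorem}

Since $N_t(a)\geq1$ for $t\geq K$, the sum of \eqref{eq:strategy} over the arms decreases continuously and strictly from $\infty$ to $0$ as $\nu_t$ grows. Hence $\nu_t$ exists, is unique, and can be found by a one-dimensional search. Two choices of $\varepsilon_t$ are of particular interest.

\begin{corollary}
\label{cor:regret}
With $\varepsilon_t=\sqrt{K(5+\ln\frac1\delta)/t}$, with probability at least $1-\delta$, for all $t\geq1$,
\begin{equation}
r_t\leq1000\sqrt{\frac{K\left(5+\ln\frac1\delta\right)}{t}}.
\label{eq:tuned}
\end{equation}
With $\varepsilon_t=\sqrt{K/t}$ the strategy does not depend on $\delta$, and with probability at least $1-\delta$, for all $t\geq1$,
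\begin{equation}
r_t\leq500\left(6+\ln\frac1\delta\right)\sqrt{\frac Kt}.
\label{eq:free}
\end{equation}
\end{corollary}

Summation of \eqref{eq:tuned} bounds the total regret $\sum_{s\leq t}r_s$ by $2000\sqrt{K(5+\ln\frac1\delta)t}$ at all horizons simultaneously. Integration of \eqref{eq:free} over $\delta$ gives $\E\big[\sup_t\sqrt{t/K}\,r_t\big]\leq3500$.

\subsection{A Matching Lower Bound}

Part (i) of the next theorem is essentially the bound of \citet{MT04}, and we include it because the same proof gives both parts. Part (ii) is a per-round counterpart of the trade-offs between the typical size and the tail of the total regret found by \citet{GL16} and \citet{SZZ23}.

\begin{theorem}
\label{thm:lower}
Fix a round $t$ and $0<\delta\leq\frac1{32}$. Suppose that a strategy satisfies $\Pr(r_t\leq f_t)\geq1-\delta$ on every Bernoulli bandit with $K$ arms.
\begin{itemize}
\item[(i)] Then
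\[
f_t\geq\min\left\{\frac18,\ \frac1{24}\sqrt{\frac{K}{t}\ln\frac1{16\delta}}\right\}.
\]
\item[(ii)] Let $\{\varepsilon_s\}$ be regular with $\varepsilon_t\leq f_t$. If the strategy also satisfies $\Pr(\forall s\leq t:\ r_s\leq\varepsilon_s)\geq\frac12$ on every Bernoulli bandit with $K$ arms, then
\[
f_t\geq\min\left\{\frac18,\ \frac{K}{576\,t\,\varepsilon_t}\ln\frac1{16\delta}\right\}.
\]
\end{itemize}
\end{theorem}

By part (i), the order of \eqref{eq:tuned} cannot be improved even if the bound is required at only one round. By part (ii), the linear dependence on $\ln\frac1\delta$ in \eqref{eq:free} is necessary for any strategy whose regret is $O(\sqrt{K/t})$ with probability $\frac12$. In general, the two theorems combine as follows.

\begin{corollary}
\label{cor:complete}
There is a universal constant $C$ with the following property. Let $\{\varepsilon_t\}$ be regular, let $f_t\geq\varepsilon_t$ for all $t$, and let $0<\delta\leq\frac1{32}$. Suppose that some strategy satisfies
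\[
\Pr(\forall t:\ r_t\leq\varepsilon_t)\geq\tfrac12\qquad\mbox{and}\qquad\Pr(\forall t:\ r_t\leq f_t)\geq1-\delta
\]
on every Bernoulli bandit with $K$ arms. Then strategy \eqref{eq:strategy}, which depends on neither $\delta$ nor $\{f_t\}$, satisfies $\Pr(\forall t:\ r_t\leq Cf_t)\geq1-\delta$ on every bandit with $K$ arms.
\end{corollary}

\subsection{Comparison of Theorem \ref{thm:regret} with Earlier Bounds}

The strategy of \citet{SLS+11} does not depend on $\delta$. For $t\geq K^3$ their theorem bounds $r_{t+1}$ by
\[
\frac{K^{3/4}}{(t+1)^{1/4}}\left(2.5+\sqrt{\frac{\ln K+3\ln(t+1)+\ln\frac1\delta}{2K}}+\sqrt{\frac{3\ln(t+1)+\ln\frac1\delta}{2K}}\right).
\]
The square of this expression is at least $(12+2\ln\frac1\delta)\sqrt{K/(t+1)}$. Thus \eqref{eq:free}, which also does not require knowledge of $\delta$, is at most $250$ times the \emph{square} of their bound, for every $K$, $t$, and $\delta$ that they cover.

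Phased elimination takes $\delta$ as input, so \eqref{eq:previous} should be compared with \eqref{eq:tuned}. Of the three terms $\ln K+\ln\ln t+\ln\frac1\delta$ under the square root in \eqref{eq:previous}, only the last remains, and Theorem \ref{thm:lower} shows that it is needed. These are improvements in order. We have not optimized the numerical constants.

\section{Proof of Lemma \ref{lem:joint} and its Application to the Reward Estimates}
\label{sec:lemma}

We first prove the lemma and then turn it into a comparison with independent variables.

\begin{proof}[Proof of Lemma \ref{lem:joint}]
For $a\in B$ let $\tau_a$ be the first $t$ with $\lambda_aM_t(a)-\psi(\lambda_a)N_t(a)>x_a$, or $\infty$ if there is none. Let $\lambda_t(a)=\lambda_a$ if $a\in B$ and $t\leq\tau_a$, and let $\lambda_t(a)=0$ otherwise. These numbers are determined by ${\cal T}_{t-1}$. Define
\[
Z_t=\exp\left(\sum_{a\in B}\big[\lambda_aM_{t\wedge\tau_a}(a)-\psi(\lambda_a)N_{t\wedge\tau_a}(a)\big]\right).
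\]
Then $Z_0=1$ and
\[
\frac{Z_t}{Z_{t-1}}=\exp\left(\lambda_t(A_t)R_t-\sum_a\pi_t(a)\big[\lambda_t(a)R(a)+\psi(\lambda_t(a))\big]\right).
\]
By convexity, $e^{\lambda v}\leq1+v(e^\lambda-1)$ for $v\in[0,1]$ and all real $\lambda$. Therefore,
\begin{align*}
\E\left[e^{\lambda_t(A_t)R_t}\,\middle|\,{\cal T}_{t-1}\right]&\leq1+\sum_a\pi_t(a)R(a)\big[\lambda_t(a)+\psi(\lambda_t(a))\big]\\
&\leq\exp\left(\sum_a\pi_t(a)\big[\lambda_t(a)R(a)+\psi(\lambda_t(a))\big]\right),
\end{align*}
where the second step uses $\psi\geq0$ and $R(a)\leq1$. So $Z_t$ is a non-negative supermartingale, and $\E[\liminf_tZ_t]\leq1$ by Fatou's lemma. If all $\tau_a$ are finite, then $\liminf_tZ_t\geq\prod_{a\in B}e^{x_a}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Comparison with Independent Exponential Variables}

Call a family $\{W_a\}_{a\in{\cal A}}$ of non-negative random variables \emph{exponentially dominated} if
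\begin{equation}
\Pr(\forall a\in B:\ W_a>x_a)\leq\prod_{a\in B}e^{-x_a}
\label{eq:dominated}
\end{equation}
for all $B\subseteq{\cal A}$ and all $x_a\geq0$. It suffices to check this for $x_a>0$, since arms with $x_a=0$ can be dropped from $B$. We use the following standard consequence of such an inequality.

\begin{lemma}
\label{lem:product}
Let $\{W_a\}$ be exponentially dominated and let $\xi$ be an exponential random variable with mean $1$. For any continuous non-decreasing functions $\phi_a:[0,\infty)\to[0,\infty)$,
\[
\E\prod_a\phi_a(W_a)\leq\prod_a\E\,\phi_a(\xi).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Write $\phi_a(W_a)=\phi_a(0)+\int_0^\infty\mathbf 1\{W_a>x\}\,d\phi_a(x)$ and expand the product:
\[
\E\prod_a\phi_a(W_a)=\sum_{B\subseteq{\cal A}}\ \prod_{a\notin B}\phi_a(0)\int\Pr(\forall a\in B:\ W_a>x_a)\prod_{a\in B}d\phi_a(x_a).
\]
All coefficients and measures here are non-negative, and \eqref{eq:dominated} is an equality for independent copies of $\xi$.
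\end{proof}

We apply this to three families of variables.

\begin{lemma}
\label{lem:families}
For any strategy, any $\theta,\eta>0$, and any round $s$, each of the following families is exponentially dominated, where for the third we assume that $N_s(a)>0$ for all $a$:
\begin{align*}
X^+_\theta(a)&=\sup_t\ \theta N_t(a)\big(\hat R_t(a)-R(a)-\theta\big)_+,\\
X^-_\theta(a)&=\sup_t\ \theta N_t(a)\big(R(a)-\hat R_t(a)-\theta\big)_+,\\
W_{s,\eta}(a)&=\frac2\eta\left(R(a)-\hat R_s(a)-\frac1{\eta N_s(a)}\right)_+.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:families}]
Let $x>0$. In each case we show that if the variable exceeds $x$, then $\lambda M_t(a)-\psi(\lambda)N_t(a)>x$ for some $t$, with a non-random $\lambda$. Lemma \ref{lem:joint} then applies. We use $\psi(\lambda)\leq\lambda^2$ for $0\leq\lambda\leq1$ and $\psi(\lambda)\leq\lambda^2/2$ for $\lambda\leq0$.

If $\theta\geq1$, then $X_\theta^+(a)=0$, because $\hat R_t(a)\leq1$. If $\theta<1$ and $X^+_\theta(a)>x$, then $\theta M_t(a)-\theta^2N_t(a)>x$ for some $t$, because $N_t(a)\hat R_t(a)\leq G_t(a)$. We take $\lambda=\theta$.

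Whenever $\hat R_t(a)<R(a)$, the truncation at $1$ is inactive and $N_t(a)\hat R_t(a)=G_t(a)$. Thus $X^-_\theta(a)>x$ implies $-\theta M_t(a)-\theta^2N_t(a)>x$ for some $t$, and we take $\lambda=-\theta$.

For the same reason, $W_{s,\eta}(a)>x$ implies $-M_s(a)>\frac12x\eta N_s(a)+\frac1\eta$. Multiplying by $x\eta$ gives $-x\eta M_s(a)-\frac12(x\eta)^2N_s(a)>x$, and we take $\lambda=-x\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:PAC-Bayes} (The PAC-Bayesian Inequality)}
\label{sec:PAC-B}

We use the change of measure inequality \citep{DV75}: for any function $\phi$ and any distributions $\rho$ and $\mu$ on ${\cal A}$,
\begin{equation}
\E_{\rho(a)}[\phi(a)]\leq KL(\rho\|\mu)+\ln\E_{\mu(a)}\big[e^{\phi(a)}\big].
\label{eq:DV}
\end{equation}
Usually the last expectation is bounded by applying Markov's inequality to it directly. Lemma \ref{lem:product} lets us show first that it concentrates.

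\begin{proof}[Proof of Theorem \ref{thm:PAC-Bayes}]
Let $\sigma=\|\mu\|_2$. We claim that every exponentially dominated family $\{W_a\}$ satisfies
\begin{equation}
\E\left(\E_{\mu(a)}\big[e^{W_a/3}\big]-4\right)_+\leq\sigma^2.
\label{eq:claim}
\end{equation}
Put $U_a=\mu(a)e^{W_a/3}$, $c=\sqrt\sigma$, and $S=\sum_a\min\{U_a,c\}$. Then
\begin{equation}
\Big(\sum_aU_a-4\Big)_+\leq\sum_a(U_a-c)_++(S-4)_+.
\label{eq:split}
\end{equation}
For the first term, $\Pr(U_a>v)\leq(\mu(a)/v)^3$ for all $v>0$, and so
\[
\sum_a\E\,(U_a-c)_+\leq\sum_a\int_c^\infty\frac{\mu(a)^3}{v^3}\,dv=\sum_a\frac{\mu(a)^3}{2c^2}\leq\frac{\sigma^3}{2c^2}=\frac{\sigma^2}2.
\]
For the second term, Lemma \ref{lem:product}, the inequality $e^v\leq1+(e-1)v$ on $[0,1]$, and $\E\,e^{\xi/3}=\frac32$ give
\[
\E\,e^{S/c}\leq\prod_a\E\exp\left(\min\left\{\frac{\mu(a)e^{\xi/3}}c,1\right\}\right)\leq\prod_a\left(1+\frac{3(e-1)\mu(a)}{2c}\right)\leq e^{3/c}.
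\]
Since $(v)_+\leq e^{v-1}$ for all $v$ and $e^{-1/c}\leq(3c/e)^3$,
\[
\E\,(S-4)_+\leq\frac ce\,\E\,e^{(S-4)/c}\leq\frac ce\,e^{-1/c}\leq\frac{27}{e^4}\,c^4\leq\frac{\sigma^2}2.
\]
Substitution into \eqref{eq:split} proves \eqref{eq:claim}.

We have $X_\theta(a)=\max\{X_\theta^+(a),X_\theta^-(a)\}$, and both variables in the maximum are non-negative. Hence
\[
V_\theta-7\leq\left(\E_{\mu(a)}\big[e^{X^+_\theta(a)/3}\big]-4\right)+\left(\E_{\mu(a)}\big[e^{X^-_\theta(a)/3}\big]-4\right),
\]
and \eqref{eq:moment} follows from Lemma \ref{lem:families} and \eqref{eq:claim}. By Markov's inequality, $V_\theta\leq7+2\sigma^2/\delta$ with probability at least $1-\delta$. On this event, \eqref{eq:DV} with $\phi=X_\theta/3$ yields \eqref{eq:PAC-Bayes}.
\end{proof}

\section{Proof of Theorem \ref{thm:regret} (The Regret Bound)}
\label{sec:regret}

Throughout this section the strategy is \eqref{eq:strategy}, and the prior $\mu$ in \eqref{eq:XV} is uniform. Regularity of $\{\varepsilon_t\}$ implies that
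\begin{equation}
\varepsilon_t\mbox{ and }\sqrt t\,\eta_t\mbox{ are non-increasing},\qquad\sqrt t\,\varepsilon_t\mbox{ and }t\,\eta_t\mbox{ are non-decreasing}.
\label{eq:monotone}
\end{equation}

We divide time into blocks of doubling length. The following lemma handles one block and is proved at the end of the section. Its confidence parameter $y$ affects only the threshold $D$, and not the right-hand side of \eqref{eq:block}. When no arm has a gap near $D$, we can therefore increase $y$ at no cost.

\begin{lemma}
\label{lem:block}
Fix an integer $n\geq10K$, a number $y\geq5$ with $y\eta_n\geq\varepsilon_n$, and a non-empty set $B\subseteq{\cal A}$. Let
\[
D=\frac87\max_{b\in B}\Delta(b)+105\,y\eta_n.
\]
With probability at least $1-\frac6Ke^{-y}-(2e^{-y})^{|B|}$, for all $n\leq t<2n$,
\begin{equation}
\E_{\pi_{t+1}(a)}\big[(\Delta(a)-D)_+\big]\leq6e\,\varepsilon_n.
\label{eq:block}
\end{equation}
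\end{lemma}

We will choose $y$ and $B$ as functions of the true gaps. As with the distribution-dependent prior of \citet{SLS+11}, this is legitimate because they do not depend on the data and are not used by the strategy.

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $x=5+\ln\frac1\delta$, so that the right-hand side of \eqref{eq:regret} is $500(\varepsilon_t+x\eta_t)$. Since $\varepsilon_t\eta_t=K/t$, it is at least $1000\sqrt{xK/t}$, which exceeds $1$ for $t\leq10K$. It remains to treat the later rounds.

For $j=0,1,\dots$ define
\[
n_j=10K\cdot2^j,\qquad g_j=250\max\{x\eta_{n_j},\varepsilon_{n_j}\}.
\]
We show that with probability at least $1-\delta$,
\begin{equation}
r_{t+1}\leq g_j+12e\,\varepsilon_{n_j}\qquad\mbox{for all $j$ and all }n_j\leq t<2n_j.
\label{eq:goal}
\end{equation}
This is sufficient. Indeed, \eqref{eq:monotone} gives $\eta_{n_j}\leq2\eta_{t+1}$ and $\varepsilon_{n_j}\leq\sqrt2\,\varepsilon_{t+1}$ for such $t$, and $(250+12e)\sqrt2<500$.

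Let $J$ be the set of $j$ for which some gap exceeds $g_j$. For $j\notin J$ inequality \eqref{eq:goal} is trivial. For $j\in J$ let
\[
h_j=\min\{\Delta(a):\ \Delta(a)>g_j\},\qquad y_j=\frac{h_j}{250\,\eta_{n_j}},\qquad B_j=\left\{a:\ \Delta(a)\leq\frac{g_j}{16}\right\}.
\]
Since $h_j>g_j$, we have $y_j\geq x\geq5$ and $y_j\eta_{n_j}\geq\varepsilon_{n_j}$. Also $1\leq|B_j|\leq K-1$. So Lemma \ref{lem:block} applies to $(n_j,y_j,B_j)$, and its threshold satisfies
\[
D_j\leq\frac{g_j}{14}+\frac{105}{250}\,h_j\leq\frac{h_j}2.
\]
Every arm has either $\Delta(a)\leq g_j$ or $\Delta(a)\geq h_j\geq2D_j$. In both cases
\[
\Delta(a)\leq g_j+2(\Delta(a)-D_j)_+.
\]
Hence \eqref{eq:block} implies \eqref{eq:goal} for block $j$.

To sum the failure probabilities, we group the blocks by the size of $B_j$. Fix $m$ such that $J_m=\{j\in J:\ |B_j|=m\}$ is non-empty, and let $i=\min J_m$. Let $\Delta_{(m+1)}$ be the $(m+1)$-th smallest gap, counted with multiplicity. For every $j\in J_m$ it is the smallest gap of an arm outside $B_j$, and so $g_j/16<\Delta_{(m+1)}\leq h_j$. Using the right inequality for $j$, the left inequality for $i$, and then \eqref{eq:monotone}, we get
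\[
y_j\geq\frac{\Delta_{(m+1)}}{250\,\eta_{n_j}}\geq\frac{x\,\eta_{n_i}}{16\,\eta_{n_j}}\geq x\,2^{(j-i-8)/2}.
\]
We use this bound for $j\geq i+8$ and the bound $y_j\geq x$ for the other $j$. Since $x(2^{k/2}-1)\geq5(\sqrt2-1)k\geq2k$ for integers $k\geq0$,
\[
\sum_{j\in J_m}e^{-y_j}\leq8e^{-x}+\sum_{k=0}^\infty e^{-x2^{k/2}}\leq e^{-x}\left(8+\sum_{k=0}^\infty e^{-2k}\right)\leq10e^{-x}.
\]
The total failure probability is therefore at most
\[
\sum_{m=1}^{K-1}\sum_{j\in J_m}\left(\frac6Ke^{-y_j}+(2e^{-y_j})^m\right)\leq10e^{-x}\sum_{m=1}^{K-1}\left(\frac6K+2(2e^{-5})^{m-1}\right)\leq81e^{-x}<\delta.\qedhere
\]
\end{proof}

\subsection{Proofs of Technical Lemmas for Section \ref{sec:regret}}

Lemma \ref{lem:block} is based on two deterministic properties of the strategy, which we prove after it. The first says that $\pi_{t+1}$ puts little mass on arms whose expected reward is below the level $\nu_t$.

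\begin{lemma}
\label{lem:below}
For all $t\geq K$, $y\geq1$, and $\theta\geq3y\eta_t$,
\[
\E_{\pi_{t+1}(a)}\big[(\nu_t-R(a)-\theta)_+\big]\leq6\,\varepsilon_tV_\theta^{1/y}.
\]
\end{lemma}

The second says that, on average over time, the level is nearly as high as the expected reward of any arm that is not badly underestimated. For $s\geq K$ let
\[
Y_s(b)=\frac1{\eta_s}\left(R(b)-\hat R_s(b)-\frac1{\eta_sN_s(b)}\right)_+=\frac12W_{s,\eta_s}(b).
\]

\begin{lemma}
\label{lem:level}
For every arm $b$ and all $t>K$,
\[
\sum_{s=K}^{t-1}s\,\big(R(b)-\nu_s\big)\leq\frac{K^2\varepsilon_K}4+\sum_{s=K}^{t-1}s\,\eta_sY_s(b).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Let $\theta_s=3y\eta_s$ and $u=y\eta_n$. Define the averages
\[
\bar V=\frac1{2n-K}\sum_{s=K}^{2n-1}V_{\theta_s},\qquad\bar Y(b)=\frac1{2n-K}\sum_{s=K}^{2n-1}Y_s(b).
\]

\emph{Step 1: the good event.} By \eqref{eq:moment} and convexity, both $\E(V_{\theta_n}-7)_+$ and $\E(\bar V-7)_+$ are at most $2/K$. So each of $V_{\theta_n}$ and $\bar V$ exceeds $e^y$ with probability at most $\frac{2}{K(e^y-7)}\leq\frac3Ke^{-y}$.

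By Lemmas \ref{lem:product} and \ref{lem:families}, $\E\exp(\sum_{b\in B}Y_s(b))\leq(\E\,e^{\xi/2})^{|B|}=2^{|B|}$ for each $s$. By convexity, $\E\exp(\sum_{b\in B}\bar Y(b))\leq2^{|B|}$ as well. Thus the probability that $\bar Y(b)>y$ for all $b\in B$ is at most $(2e^{-y})^{|B|}$.

Hence, with the probability stated in the lemma,
\begin{equation}
V_{\theta_n}\leq e^y,\qquad\bar V\leq e^y,\qquad\bar Y(b)\leq y\ \mbox{ for some }b\in B.
\label{eq:good}
\end{equation}
From now on we assume \eqref{eq:good}, fix such an arm $b$, and fix $n\leq t<2n$. Note that $\varepsilon_t\leq\varepsilon_n\leq u$ and $y\eta_t\leq u$.

\emph{Step 2: past play is good on average.} Lemma \ref{lem:below} gives $\nu_s-R(\pi_{s+1})\leq3y\eta_s+6\varepsilon_sV_{\theta_s}^{1/y}$ for $s\geq K$. We multiply by $s$, sum over $s$, and add Lemma \ref{lem:level}. For $s<K$ we use $R(b)-R(\pi_{s+1})\leq1$. Since $s\eta_s\leq t\eta_t$ and $s\varepsilon_s\leq t\varepsilon_t$ for $s\leq t$,
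\begin{equation}
\sum_{s=1}^{t-1}s\,\big(R(b)-R(\pi_{s+1})\big)\leq\frac{K^2}2+\frac{K^2\varepsilon_K}4+t\eta_t\sum_{s=K}^{t-1}\big(Y_s(b)+3y\big)+6t\varepsilon_t\sum_{s=K}^{t-1}V_{\theta_s}^{1/y}.
\label{eq:past}
\end{equation}
For the first two terms, $K^2\leq t^2\sqrt{K/t}=t^2\sqrt{\varepsilon_t\eta_t}\leq t^2u$ and $K^2\varepsilon_K\leq t^2\varepsilon_t\leq t^2u$. For the other two, \eqref{eq:good} and concavity of $v\mapsto v^{1/y}$ give
\[
\sum_{s=K}^{t-1}Y_s(b)\leq2ny\leq2ty,\qquad\sum_{s=K}^{t-1}V_{\theta_s}^{1/y}\leq2n\bar V^{1/y}\leq2te.
\]
So the right-hand side of \eqref{eq:past} is at most $(\frac34+5+12e)t^2u\leq38.4\,t^2u$. Define the distribution
\begin{equation}
q(a)=\frac2{t(t-1)}\sum_{s=1}^{t-1}s\,\pi_{s+1}(a),\qquad\mbox{which satisfies}\qquad q(a)\leq\frac{2N_t(a)}t.
\label{eq:q}
\end{equation}
Since $t\geq20$, we obtain
\begin{equation}
\E_{q(a)}[\Delta(a)]\leq\Delta(b)+\frac{2t}{t-1}\cdot38.4\,u\leq\Delta(b)+81u.
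\label{eq:qgap}
\end{equation}

\emph{Step 3: the current level is high.} By \eqref{eq:XV}, $N_t(a)|\hat R_t(a)-R(a)|\leq\theta_nN_t(a)+X_{\theta_n}(a)/\theta_n$. By Jensen's inequality, $\sum_aX_{\theta_n}(a)\leq3K\ln V_{\theta_n}\leq3Ky$. Together with \eqref{eq:q} and $\sum_aN_t(a)=t$, this gives
\begin{equation}
\E_{q(a)}\big|\hat R_t(a)-R(a)\big|\leq2\theta_n+\frac{6Ky}{t\,\theta_n}=6u+\frac{2K}{t\,\eta_n}\leq6u+2\varepsilon_n\leq8u.
\label{eq:qerror}
\end{equation}
If $\hat R_t(a)\geq\nu_t$, then \eqref{eq:strategy} and \eqref{eq:q} give $\pi_{t+1}(a)\geq3e\,q(a)$. The total $q$-mass of such arms is thus at most $\frac1{3e}<\frac18$. Every other arm satisfies
\[
(R(a^*)-\nu_t)_+\leq\Delta(a)+\big|\hat R_t(a)-R(a)\big|.
\]
Summing over these other arms with weights $q(a)$ and using \eqref{eq:qgap} and \eqref{eq:qerror}, we get
\[
R(a^*)-\nu_t\leq\frac87\big(\Delta(b)+89u\big)\leq\frac87\Delta(b)+102u\leq D-\theta_n.
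\]

\emph{Step 4: conclusion.} The last inequality shows that $\Delta(a)-D\leq\nu_t-R(a)-\theta_n$ for every arm $a$. Since $\theta_n\geq3y\eta_t$, Lemma \ref{lem:below} bounds the left-hand side of \eqref{eq:block} by $6\varepsilon_tV_{\theta_n}^{1/y}\leq6e\,\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:below}]
Consider an arm $a$ with $d=\nu_t-R(a)-\theta>0$. By \eqref{eq:XV},
\[
N_t(a)\big(\hat R_t(a)-\nu_t\big)\leq\frac{X_\theta(a)}\theta-N_t(a)\,d.
\]
Put $v=\eta_tN_t(a)d$. Using \eqref{eq:strategy}, $ve^{-v}\leq1/e$, and $\eta_t/\theta\leq1/(3y)$, we get
\[
\pi_{t+1}(a)\,d\leq\frac{6e}{t\eta_t}\,ve^{-v}\,e^{\eta_tX_\theta(a)/\theta}\leq\frac{6\varepsilon_t}K\,e^{X_\theta(a)/(3y)}.
\]
The sum over the arms is at most $6\varepsilon_t\E_{\mu(a)}[e^{X_\theta(a)/(3y)}]$, which is at most $6\varepsilon_tV_\theta^{1/y}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
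For $s\geq K$ define the potential
\[
\Phi_s=\frac{s^2}{\eta_sN_s(b)}=\frac{s^3\varepsilon_s}{KN_s(b)}.
\]
Fix $s\geq K$ and let $z=s\,\pi_{s+1}(b)/N_s(b)$. Since $N_s(b)\geq1$, we have $0<z\leq s$. Solving \eqref{eq:strategy} for $\nu_s$ gives
\begin{equation}
\nu_s=\hat R_s(b)+\frac{1+\ln(6/z)}{\eta_sN_s(b)}\geq R(b)-\eta_sY_s(b)+\frac{\ln(6/z)}{\eta_sN_s(b)}.
\label{eq:nu}
\end{equation}
We have $N_{s+1}(b)=(1+z/s)N_s(b)$ and $\varepsilon_{s+1}\leq\varepsilon_s$. Also $(1+1/s)^3\leq1+5/s$, because $s\geq2$. Therefore,
\begin{equation}
\Phi_{s+1}-\Phi_s\leq\Phi_s\left(\frac{1+5/s}{1+z/s}-1\right)=\frac s{\eta_sN_s(b)}\cdot\frac{5-z}{1+z/s}.
\label{eq:Phi}
\end{equation}
We claim that
\begin{equation}
\frac{5-z}{1+z/s}\leq4\ln\frac6z.
\label{eq:elementary}
\end{equation}
If $z\leq5$, the left-hand side is at most $5-z$. The function $5-z+4\ln z$ is largest at $z=4$, where it is below $6.6$. If $z>5$, the left-hand side is at most $(5-z)/2$, because $z\leq s$. The function $(5-z)/2+4\ln z$ is largest at $z=8$, where it is below $6.9$. Since $4\ln6>7$, the claim follows.

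Combining \eqref{eq:nu}, \eqref{eq:Phi}, and \eqref{eq:elementary} yields
\[
s\,\big(R(b)-\nu_s\big)\leq s\,\eta_sY_s(b)+\frac14(\Phi_s-\Phi_{s+1}).
\]
We sum over $s=K,\dots,t-1$ and use $\Phi_t\geq0$ and $\Phi_K=K^2\varepsilon_K$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower} (The Lower Bound)}
\label{sec:lower}

We use the following special case of \citet[Lemma 1]{KCG16}. Let two Bernoulli bandits differ only in arm $a$, whose means are $p$ and $p'$ in $(0,1)$. Let $\Pr$ and $\Pr'$ be the corresponding laws of the game under one strategy. For any bounded stopping time $\tau$ and any event $F$ determined by ${\cal T}_\tau$,
\begin{equation}
kl\big(\Pr(F)\,\|\,{\Pr}'(F)\big)\leq\E\left[\sum_{s=1}^\tau I_s^a\right]kl(p\|p'),
\label{eq:KCG}
\end{equation}
where the expectation is under $\Pr$. Note that this expectation equals $\E[N_\tau(a)]$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
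We may assume $f_t<\frac18$. Take any $\beta\in(f_t,\frac18]$ and put $\gamma=2\beta$. Let $\varepsilon=\beta$ in part (i) and $\varepsilon=\varepsilon_t$ in part (ii). Consider the Bernoulli bandit in which arm $1$ has mean $\frac12$ and all other arms have mean $\frac12-\gamma$. With probability at least $\frac12$,
\begin{equation}
r_t\leq\beta\qquad\mbox{and}\qquad\sum_{s=1}^tr_s\leq2t\varepsilon.
\label{eq:budget}
\end{equation}
In part (i) the second inequality always holds, since $r_s\leq\gamma$. In part (ii) we use $\varepsilon_t\leq f_t<\beta$ and $\sum_{s\leq t}\varepsilon_s\leq\varepsilon_t\sum_{s\leq t}\sqrt{t/s}\leq2t\varepsilon_t$.

On the event \eqref{eq:budget} we have $\pi_t(1)\geq\frac12$ and $\sum_{a\neq1}N_t(a)\leq2t\varepsilon/\gamma$. Let $\bar N=8t\varepsilon/(K\gamma)$. On the same event, at most $K/4\leq(K-1)/2$ of the arms $a\neq1$ have $N_t(a)>\bar N$. By averaging, there is a fixed arm $a\neq1$ for which
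\[
F=\left\{N_t(a)\leq\bar N,\ \pi_t(1)\geq\tfrac12\right\}
\]
has probability at least $\frac14$.

Let $\Pr'$ refer to the bandit in which the mean of this arm is raised to $\frac12+\gamma$. In that bandit $F$ implies $r_t\geq\gamma/2=\beta>f_t$, and so $\Pr'(F)\leq\delta$.

Let $\tau$ be the first $s\geq0$ such that $s=t-1$ or $N_{s+1}(a)>\bar N$. Since $\pi_{s+1}$ is determined by ${\cal T}_s$, this is a stopping time, and $N_\tau(a)\leq\bar N$. The event $F$ is determined by ${\cal T}_{t-1}$ and implies $\tau=t-1$, so it is determined by ${\cal T}_\tau$. For $\gamma\leq\frac14$,
\[
kl\left(\tfrac12-\gamma\,\middle\|\,\tfrac12+\gamma\right)=2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\leq(8\ln3)\,\gamma^2\leq9\gamma^2.
\]
Now \eqref{eq:KCG} and the inequality $kl(p\|p')\geq p\ln\frac1{p'}-\ln2$ give
\[
\frac14\ln\frac1\delta-\ln2\leq9\gamma^2\bar N=\frac{144\,t\varepsilon\beta}K.
\]
Equivalently, $576\,t\varepsilon\beta\geq K\ln\frac1{16\delta}$. Letting $\beta$ decrease to $f_t$ proves both parts.
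\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complete}]
If $f_t\geq\frac18$, then $r_t\leq1\leq8f_t$. Otherwise, part (ii) of Theorem \ref{thm:lower} gives $\frac{K}{t\varepsilon_t}\ln\frac1{16\delta}\leq576f_t$. For $\delta\leq\frac1{32}$ we have $5+\ln\frac1\delta\leq13\ln\frac1{16\delta}$. Hence the right-hand side of \eqref{eq:regret} is at most $500(1+13\cdot576)f_t$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The time-uniform per-round regret studied by \citet{SLS+11} has minimax order $\min\{1,\sqrt{K\ln(1/\delta)/t}\}$. Up to a constant factor, a player who must play well in every round can therefore do as well as one who explores freely and is evaluated once. When $\delta$ is not given, a player whose typical regret follows a regular sequence $\varepsilon_t$ must accept an additional term of order $K\ln(1/\delta)/(t\varepsilon_t)$ at confidence $1-\delta$, and strategy \eqref{eq:strategy} incurs no more.

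Our bounds are worst-case statements about the played distribution. They do not bound the gap of each individual pull, and they do not give faster rates when the gaps are large. The constants in the upper and lower bounds are also far apart, and we leave open the question of the best constant.

Theorem \ref{thm:PAC-Bayes} is tailored to bandit feedback. Its factor $\|\mu\|_2^2$ relies on each observation affecting the martingale of only one arm. No such gain is possible in general in supervised learning, where all hypotheses are evaluated on a common sample and may be copies of each other. Contextual bandits lie between these two cases, and it would be interesting to know how much of the gain remains there.

\end{document}
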